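# Resilient and constrained consensus by distributed MPC: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Zhang, Zhang and Shi stated that their distributed model predictive control (DMPC) protocol brings input-constrained linear agents to consensus under $F$-locally adversarial attacks on an undirected $(F+1)$-robust network. We give a short, self-contained proof. As in their analysis, the attacks are assumed to be detected and the pre-designed gain is assumed to be a consensus gain. Their proof also relies on feasibility of the shifted correction sequence, and we cover that case with no further assumption. We then show that this feasibility can be bypassed when the input sets are convex, their terminal assumption holds, and their spectral-radius condition is replaced by a norm bound. The key step is to compare the current optimal plan with the average of the previous and the next plans. Some such condition is unavoidable: we exhibit an attack-free system that meets the printed spectral conditions, is feasible at all times, and does not reach consensus.

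**Keywords:** Distributed MPC, Resilient consensus, Constrained consensus, Multi-agent systems, Adversarial attacks

## 1 Introduction

A multi-agent system (MAS) may have to reach agreement while its inputs are limited and some of its messages are forged. The protocol of Wei, Zhang, Zhang and Shi [1] addresses both difficulties. Each agent adds an optimized correction to a linear consensus feedback, keeps its new plan close to its previous one, and disconnects any neighbor whose announced plan jumps. The main result, [1, Theorem 2], asserts consensus on $(F+1)$-robust networks when the algorithm is recursively feasible. All our references to [1] concern its arXiv version.

Two lines of earlier work are relevant.

*DMPC-based consensus:* Optimizing a correction to a fixed feedback, and proving that it vanishes by shifting it, goes back to Chisci, Rossiter and Zappa [2]. Constraints on the change of an announced plan appear in [3]. The two ideas are combined for consensus with delays in [4], the closest predecessor of [1]. Shifting is delicate in a network, because the neighbors change their plans at the same time. The recent scheme [5], for instance, assumes explicit margins for this purpose.

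*Resilient consensus:* Graph robustness comes from [6], where agents discard extreme values and $(2F+1)$-robustness is sufficient. Isolation of attacked agents is used for higher-order dynamics in [7]. Once the attackers are removed, the linear part of the problem is covered by the modal decomposition of [8, 9].

The proof in [1] uses a two-case feasibility theorem and four lemmas, three of them imported. Most of its work goes into the claim that the shifted correction stays feasible. *Can consensus be proved directly, without following that candidate through the constraints?*

*Contributions:* Throughout, we keep the premises of [1] that attacks are detected and that the gain is a consensus gain.

- We prove the theorem from two elementary lemmas, with no imported convergence result. If recursive feasibility has the meaning used in the proof in [1], namely feasibility of the shifted correction, nothing else is assumed.
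- For convex input sets, we replace the feasibility analysis by a midpoint comparison. This needs the terminal assumption of [1] and a norm bound in place of its spectral-radius condition.
- We show that the statement is false if recursive feasibility means only that the feasible sets are nonempty, even under the printed hypotheses of [1, Theorem 1].

The midpoint comparison shows that the total improvement gained by replanning cannot increase. Gains from revision are known Lyapunov functions in evolutionary game theory [10, 11, 12]. We have not found the midpoint argument in the DMPC literature.

Section 2 states the problem and Section 3 recalls the protocol. Section 4 contains the proof, Section 5 gives two examples, and Section 6 concludes.

*Notations:* Intervals $[a,b]$ of times consist of integers, and $\rho$ is the spectral radius. The norm of a state is Euclidean. For finitely supported input sequences and a fixed positive definite matrix $\Psi$, we write $\langle f,g\rangle=\sum_s f(s)^{\rm T}\Psi g(s)$ and $\|f\|^2=\langle f,f\rangle$.

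## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathcal G(t)$ be an undirected graph on a finite set $\mathcal V$, with neighbor sets $\mathcal N_i(t)$. The weights $a_{ij}(t)$ are positive on links and zero elsewhere, and $d_i(t)=\sum_j a_{ij}(t)\le1$. The Laplacian is $\mathcal L(t)={\rm diag}(d_i(t))-[a_{ij}(t)]$. We assume that
$$p_ia_{ij}(t)=p_ja_{ji}(t)$$
for fixed numbers $p_i>0$. This covers both choices that occur in [1]: symmetric weights, with $p_i=1$, and the weights $1/|\mathcal N_i(0)|$, with $p_i=|\mathcal N_i(0)|$.

**Definition 1** ([6]). A set $\mathcal S\subset\mathcal V$ is *$r$-reachable* if one of its members has at least $r$ neighbors outside $\mathcal S$. A graph is *$r$-robust* if, of any two disjoint nonempty sets of vertices, at least one is $r$-reachable.

### 2.2 Resilient consensus of the constrained MAS

The agents obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad u_i(t)\in\mathcal U_i, \tag{1}$$
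where $x_i(t)\in\mathbb R^n$ and $0\in\mathcal U_i\subseteq\mathbb R^m$. Let $\mathcal V_N$ be the set of *normal* agents, those that always follow the protocol. To avoid a trivial case, let $|\mathcal V_N|\ge2$.

**Definition 2.** A link of $\mathcal G(0)$ is *adversarial* if it is ever tampered with or has an endpoint outside $\mathcal V_N$. The attacks are *$F$-locally adversarial* if each normal agent has at most $F$ adversarial links.

*Resilient consensus* means that the normal agents always satisfy their input constraints and that $x_i(t)-x_j(t)\to0$ for all $i,j\in\mathcal V_N$.

## 3 DMPC for resilient consensus

This section restates Algorithms 1 and 2 of [1]. Fix a horizon $N\ge1$ and a radius $\eta>0$.

### 3.1 Broadcast plans and attack detection

The *plan* of agent $i$ at time $t$ is a trajectory of (1) starting at $x_i(t|t)=x_i(t)$. It has inputs $u_i(s|t)$ for $s\in[t,t+N]$ and states $x_i(s|t)$ for $s\in[t,t+N+1]$. The agent applies $u_i(t|t)$, so $x_i(t+1)=x_i(t+1|t)$. The plan at time $0$ has zero inputs.

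At time $t$, each neighbor $j$ delivers a sequence $\hat x_j(s|t)$, $s\in[t,t+N]$. Over a non-adversarial link, this is $x_j(s|t-1)$ for $t\ge1$ and $x_j(s|0)$ for $t=0$. The link is removed permanently, in both directions, if
$$\|\hat x_j(s|t)-\hat x_j(s|t-1)\|>\eta\quad\text{for some }s\in[t,t+N-1]. \tag{2}$$
The other weights are kept. The gain $K(t)$ changes only when the graph does.

### 3.2 DMPC for constrained consensus

For $t\ge1$, the plan of a normal agent $i$ solves the following problem over trajectories $(x,u)$ of (1) with $x(t)=x_i(t)$.

**Problem $\mathcal P_i(t)$.** Minimize $\|c\|^2$ subject to the following for all $s\in[t,t+N]$:
$$c(s)=u(s)-K(t)\sum_j a_{ij}(t)\big(x(s)-\hat x_j(s|t)\big), \tag{3}$$
$$u(s)\in\mathcal U_i,\qquad \|x(s)-x_i(s|t-1)\|\le\eta. \tag{4}$$

A trajectory and its *correction* $c$ determine each other affinely. We write $c_i(s|t)$ for the optimal correction. As in [1], the minimum of a feasible problem is taken to be attained, which is automatic when $\mathcal U_i$ is closed.

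**Assumption 1.** Every adversarial link of a normal agent is removed at some finite time.

**Assumption 2.** For all large $t$, $\rho(A+\lambda BK(t))<1$ for every nonzero eigenvalue $\lambda$ of $\mathcal L(t)$.

Both are premises of [1]. Detection is a hypothesis of its Theorem 1. Assumption 2 is the defining property of its pre-designed gain and is invoked in the proof of its Theorem 2.

## 4 Theoretical analysis

In this section the attacks are $F$-locally adversarial, $\mathcal G(0)$ is $(F+1)$-robust, and Assumption 1 holds.

### 4.1 Recursive feasibility analysis

**Lemma 1.** *Problem $\mathcal P_i(t)$ is feasible for all $i\in\mathcal V_N$ and $t\ge1$. After a finite time, the weights and the gain are constant, the normal agents have only non-adversarial links, and the graph on $\mathcal V_N$ is connected.*

**Proof.** Following the previous plan and appending a zero input satisfies (4), whatever data are received.

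By (4), a non-adversarial link never triggers (2). Hence the links that the normal agents lose are exactly their adversarial ones. There are finitely many links and none is restored, so the graph and the gain become constant.

Suppose that $\mathcal V_N$ then splits into two nonempty parts with no link between them. Every link of $\mathcal G(0)$ leaving either part is adversarial. So neither part is $(F+1)$-reachable in $\mathcal G(0)$, a contradiction. ∎

From now on $t$ is large, all agents considered are normal, and $a_{ij}$, $d_i$, $K$ denote the final values. In particular, $d_i>0$ and $\hat x_j(s|t)=x_j(s|t-1)$.

### 4.2 Consensus analysis

Put $A_K=A+BK$. Let $\Gamma$ be the linear map $(w_0,\dots,w_{N-1})\mapsto(Ke_1,\dots,Ke_N)$ defined by
$$e_0=0,\qquad e_{k+1}=A_Ke_k+Bw_k.$$
Its norm is the one induced by the norm on input sequences. We need just one of the following two conditions, for all normal $i$ and all large $t$.

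**(C1)** The shifted correction $(c_i(t+1|t),\dots,c_i(t+N|t),0)$ is feasible in $\mathcal P_i(t+1)$.

**(C2)** The sets $\mathcal U_i$ are convex, $\|\Gamma\|\le1$, and
$$K\sum_j a_{ij}\big(x_i(t+N|t)-\hat x_j(t+N|t)\big)\in\mathcal U_i. \tag{5}$$

Condition (C1) is recursive feasibility in the form used in the proof of [1, Lemma 3]. Inclusion (5) is the case $k=N$ of [1, Assumption 1].

**Lemma 2.** *Under (C1) or (C2), $c_i(t|t)\to0$ for every $i\in\mathcal V_N$.*

**Proof.** Write $c_i^t=c_i(\cdot|t)$, and extend all sequences by zero outside their stated ranges.

**Case 1: (C1) holds.** Optimality gives $\|c_i^{t+1}\|^2\le\|c_i^t\|^2-c_i(t|t)^{\rm T}\Psi c_i(t|t)$. The subtracted terms are therefore summable, and they tend to zero.

**Case 2: (C2) holds.** The last input of a plan affects no constrained state. So (5) and optimality give $c_i(t+N|t)=0$. Describe the change of plan by
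$$\begin{aligned}
e_i^t(s)&=x_i(s|t)-x_i(s|t-1), && s\in[t,t+N],\\
g_i^t(s)&=u_i(s|t)-u_i(s|t-1)-d_iKe_i^t(s), && s\in[t,t+N-1],
\end{aligned}$$
and put $h_i^t=\sum_j a_{ij}Ke_j^t$. Note that $e_i^t(t)=0$. Thus $g_i^{t+1}$ and $h_i^t$ are supported on $[t+1,t+N]$, and (3) gives
$$c_i^{t+1}-c_i^t=g_i^{t+1}+h_i^t\quad\text{on }[t+1,t+N]. \tag{6}$$

*The gain bound.* For $s\in[t,t+N-1]$,
$$e_i^t(s+1)=A_Ke_i^t(s)+B\big(g_i^t(s)-(1-d_i)Ke_i^t(s)\big).$$
Since $\|\Gamma\|\le1$, we get $\|Ke_i^t\|\le\|g_i^t\|+(1-d_i)\|Ke_i^t\|$, that is, $d_i\|Ke_i^t\|\le\|g_i^t\|$. By Cauchy–Schwarz and $p_ia_{ij}=p_ja_{ji}$,
$$\sum_i\frac{p_i}{d_i}\|h_i^t\|^2\le\sum_{i,j}p_ia_{ij}\|Ke_j^t\|^2=\sum_jp_jd_j\|Ke_j^t\|^2\le\sum_j\frac{p_j}{d_j}\|g_j^t\|^2. \tag{7}$$

*The midpoint comparison.* Problem $\mathcal P_i(t)$ is convex, so $\langle c_i^t,c-c_i^t\rangle\ge0$ for every feasible $c$. The term $s=t+N$ of this inner product vanishes. We use two feasible trajectories, each given last input zero.

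The first is the plan of time $t-1$, for which $c-c_i^t=-g_i^t$ on $[t,t+N-1]$.

The second is the average of the plans of times $t-1$ and $t+1$, the latter preceded by the actual step $(x_i(t),u_i(t))$. It starts at $x_i(t)$, and its inputs lie in $\mathcal U_i$ by convexity. On $[t,t+N]$ its states differ from $x_i(\cdot|t-1)$ by $(e_i^t+e_i^{t+1})/2$, whose values have norm at most $\eta$. So it is feasible, and $c-c_i^t=(g_i^{t+1}-g_i^t)/2$ on $[t,t+N-1]$.

The two comparisons give
$$\langle c_i^t,g_i^t\rangle\le0,\qquad \langle c_i^t,g_i^{t+1}\rangle\ge\langle c_i^t,g_i^t\rangle. \tag{8}$$

*The decrease.* Let $W_i(t)=\|g_i^t\|^2-2\langle c_i^t,g_i^t\rangle$, the cost saved by replanning at time $t$. It is nonnegative by (8). Using (6) and then (8),
$$\begin{aligned}
W_i(t+1)&=\|h_i^t\|^2-\|g_i^{t+1}+h_i^t\|^2-2\langle c_i^t,g_i^{t+1}\rangle\\
&\le W_i(t)+\|h_i^t\|^2-\|g_i^t\|^2-\|g_i^{t+1}+h_i^t\|^2.
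\end{aligned}$$
By (7), the nonnegative quantity $\sum_i(p_i/d_i)W_i(t)$ decreases at each step by at least $\sum_i(p_i/d_i)\|g_i^{t+1}+h_i^t\|^2$. Hence $g_i^{t+1}+h_i^t\to0$ in norm. Finally, $c_i(s|s-N)=0$ and (6) yield
$$c_i(s|s)=\sum_{t=s-N}^{s-1}(g_i^{t+1}+h_i^t)(s)\to0. \qquad ∎$$

**Theorem 1.** *Let the MAS (1) run the protocol of Section 3 under $F$-locally adversarial attacks, with $\mathcal G(0)$ $(F+1)$-robust. Suppose that Assumptions 1 and 2 hold, together with (C1) or (C2). Then the normal agents achieve resilient consensus.*

**Proof.** The input constraints hold by Lemma 1. Let $L$ be the block of the final Laplacian indexed by $\mathcal V_N$, which is decoupled from the other agents. Since $\hat x_j(t|t)=x_j(t)$, Lemma 2 gives
$$x_i(t+1)=Ax_i(t)+BK\sum_jL_{ij}x_j(t)+o(1).$$
The matrix $L$ is self-adjoint for the inner product $\sum_ip_iv_iw_i$. Take an orthonormal basis of eigenvectors $v$, and set $z_v=\sum_ip_iv_ix_i$. Then
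$$x_i-x_j=\sum_v(v_i-v_j)z_v.$$
By connectivity, the kernel of $L$ consists of constant vectors, and these contribute nothing to the sum. If $v$ has eigenvalue $\lambda\ne0$, then
$$z_v(t+1)=(A+\lambda BK)z_v(t)+o(1).$$
By Assumption 2, there is a norm $|\cdot|$ in which $A+\lambda BK$ contracts by a factor $q\in(0,1)$. Given $\varepsilon>0$, the $o(1)$ term is eventually at most $(1-q)\varepsilon$ in this norm. From then on,
$$|z_v(t+1)|-\varepsilon\le q\big(|z_v(t)|-\varepsilon\big),$$
so $\limsup|z_v(t)|\le\varepsilon$. Hence $z_v(t)\to0$, and $x_i(t)-x_j(t)\to0$. ∎

Two remarks relate this result to [1].

1) **Comparison with the original proof.** Under (C1), Theorem 1 is [1, Theorem 2] with the premises of its proof written out. It allows arbitrary $A$, $B$, $N$ and nonconvex input sets. Case 1 and the modal decomposition are standard [2, 8, 9] and also occur in [1], and the connectivity argument is in the spirit of [6]. Waiting for the last link removal eliminates the accounting of attack costs and the auxiliary lemmas on sequences. Case 2 is a different argument. It does the job of [1, Theorem 1 and Lemma 3] together, with no reachable sets or tightened constraints.

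2) **Discussion of the norm bound.** In [1, Theorem 1], condition (C1) is derived from the terminal assumption and
$$\rho\Big(\sum_{s=0}^NA_K^sBK\Big)\le1,\qquad\rho(A_K)<1. \tag{9}$$
Example 2 shows that this implication fails. The derivation aims at the Minkowski-sum inclusion $\bigoplus_{s=0}^{N-1}A_K^sBK\Delta\subseteq\Delta$, where $\Delta$ is the ball of radius $\eta$. For $m=1$, applying $K$ to this inclusion gives $\sum_{s=0}^{N-1}|KA_K^sB|\le1$, and hence $\|\Gamma\|\le1$. So for single-input agents with interval constraints, that inclusion and the terminal assumption already imply (C2). The norm bound is a real restriction, and we do not claim it for the gains simulated in [1].

## 5 Examples

**Example 1: The norm bound for integrators and oscillators.**

Let $A$ be orthogonal, $\Psi=I$ and $K=-\gamma B^{\rm T}A$, where $0<\gamma\|B\|^2\le1$. In the recursion defining $\Gamma$, put $w_N=0$ and $v_k=w_k+Ke_k$, so that $e_{k+1}=Ae_k+Bv_k$. Then
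$$\|w_k\|^2-\|Ke_k\|^2=\|v_k\|^2-\gamma\|Bv_k\|^2+\gamma\big(\|e_{k+1}\|^2-\|e_k\|^2\big).$$
Summing over $k\in[0,N]$ gives a nonnegative right-hand side. Thus $\|\Gamma\|\le1$ for every horizon.

**Example 2: Feasibility and (9) do not imply consensus.**

Fix $F\ge0$. Take the complete bipartite graph with $2F+1$ agents on each side, weights $1/(2F+1)$, and no attacks. A nonempty set that is not $(F+1)$-reachable contains at least $F+1$ agents from each side. Two such sets intersect, so the graph is $(F+1)$-robust. Its nonzero Laplacian eigenvalues lie in $\{1,2\}$.

Let $N=\eta=\Psi=1$, $\mathcal U_i=\mathbb R$, and
$$A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}\tfrac{19}{40}&\kappa\end{bmatrix},\quad 1<\kappa\le\tfrac{21}{20}.$$
This gain has the form $-\frac12(B^{\rm T}PB+1)^{-1}B^{\rm T}PA$ used in [1], with $P$ positive definite: take $P_{11}=8$, $P_{12}=38-40\kappa$ and $P_{22}=19$.

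The matrices $A+BK$ and $A+2BK$ have nonreal eigenvalues, of squared modulus $21/40$ and $1/20$ respectively. Moreover,
$$\rho(BK+A_KBK)=\tfrac{19}{40}+\kappa(\kappa-1)<1.$$
So (9) and Assumptions 1 and 2 hold, as does the terminal assumption of [1]. Every problem $\mathcal P_i(t)$ is feasible.

Start one side at $(-1,0)^{\rm T}$ and the other at $(1,0)^{\rm T}$. Minimizers are unique, so agents on the same side have equal plans and agents on opposite sides have opposite plans. Consider an agent on the first side, and put $r(t)=u(t|t)-u(t|t-1)$. Constraint (4) reads $|r(t)|\le1$, and the optimal last correction is zero.

Since $x(1)=B$ and $u(1|0)=0$, we have $c(1|1)=r(1)-2\kappa$, so the optimum is $r(1)=1$. For $t\ge2$,
$$u(t|t-1)=K\big(x(t)+x(t|t-2)\big)=2Kx(t)-\kappa r(t-1).$$
Therefore $c(t|t)=u(t|t)-2Kx(t)=r(t)-\kappa r(t-1)$. By induction, $r(t)=1$ and $c(t|t)=1-\kappa$ for all $t\ge2$. Consequently,
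$$x(t+1)=(A+2BK)x(t)+(1-\kappa)B,\qquad x(t)\to\frac{20(1-\kappa)}{61-40\kappa}\begin{bmatrix}1\\1\end{bmatrix}\ne0.$$
The other side converges to the opposite point, so consensus fails. The shifted correction would require $r(t)=\kappa>1$, so (C1) fails as well.

All planned inputs are bounded. Hence the same run occurs, with (5) satisfied, when $\mathcal U_i$ is a sufficiently large compact interval. Finally, $\|\Gamma\|=\kappa$ can be arbitrarily close to $1$, so the constant $1$ in (C2) cannot be increased.

## 6 Conclusion

Under detected attacks and a consensus gain, the theorem of [1] reduces to three facts: the surviving graph is connected, the corrections vanish, and the disagreement modes contract. The corrections vanish if the shifted candidate is feasible. They also vanish, by a midpoint comparison, under convexity, the terminal assumption and the bound $\|\Gamma\|\le1$. Nonempty feasible sets and the printed spectral conditions are not sufficient. Attacks that never trigger the detector lie outside both [1] and this analysis.
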